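# When the Negatives Do Bring You Down: Sampling from Streams with Signed Values and Resets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen, Cormode and Duffield showed that Sample and Hold tolerates negative updates, provided that every value is clipped at zero. Linear sketches allow the values themselves to be negative, but cannot reset a key. We ask what it costs to allow both negative values and resets.

The cost is superpolylogarithmic but subpolynomial, and we determine it up to a factor $1+o(1)$ in the exponent. Consider one pass over a fixed stream of at most $m$ updates, with integer keys and values of size polynomial in $m$, in which the sum of absolute values never exceeds a given bound $M$. For every fixed $0<\varepsilon<1/2$, the worst-case space needed to estimate the sum of the values to within $\varepsilon M$ is
$$\exp\left((1+o(1))\sqrt{2\ln m\,\ln\ln m}\right)\ \text{bits}.$$
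The upper bound is a nested form of Sample and Hold that gives unbiased, uncorrelated estimates for all keys. The lower bound applies to all randomized one-pass algorithms and uses only increments, decrements and resets. It holds even if the final data is either empty or a single key of value $(1-o(1))M$.

**Keywords:** sampling, data streams, resets, lower bounds

## 1. INTRODUCTION

A summary of changing data should have a size governed by the data that is present, and not by all the traffic that has passed through. Sample and Hold with signed updates [4] has this property: the distribution of its cache depends only on the current values. That guarantee is for values clipped at zero, and some applications have no such floor.

- An account receives deposits and withdrawals, and may be overdrawn. It may also be closed by a record that does not state its balance.
- A sensor usually reports the change in a signed reading, but sometimes sends a complete reading that replaces the old one [14].

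The difficulty is easy to describe. Suppose that a key drifts down to $-\delta$ without being sampled, and then receives $+\delta$. Its value is now zero, but it looks just like a key that has begun to grow. Keeping such keys clogs the cache, while dropping them may lose a key that is slowly becoming heavy. We show that no algorithm escapes this dilemma, and we find its price.

**Streaming Model.** Each key $i\in[U]$ has an integer value $v_i$, initially $0$. An update $(i,\varphi)$ sets $v_i\leftarrow\varphi(v_i)$, where $\varphi(v)$ is one of
$$v+\Delta,\qquad \max\{0,v+\Delta\},\qquad \Delta\qquad(\Delta\in\mathbb Z).$$
The last is an *overwrite*, and an overwrite with $\Delta=0$ is a *reset*. The stream is fixed in advance and read once. Its length is at most a known $m$. Its *peak weight*, the maximum over time of $\sum_i|v_i|$, is at most a known $M$. We assume $U,M,|\Delta|\le m^{O(1)}$. Asymptotic notation refers to $m\to\infty$, and
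$$\kappa=\exp\sqrt{2\ln m\,\ln\ln m}.$$

### 1.1 Prior Work on Deletions and Resets

Sample and Hold (SH) is due to Gibbons and Matias [8] and Estan and Varghese [6]. Gemulla *et al.* added unit decrements [7]. Cohen, Cormode and Duffield [4] handled arbitrary clipped updates, and proposed overwrites for further study. With threshold $\tau$, their expected cache size is at most $\sum_iv_i/\tau$, and key $i$ has variance at most $\tau v_i$. Thus $O(\varepsilon^{-2})$ keys suffice in expectation for error $\varepsilon M$.

With resets, error relative to the *final* weight requires linear space [12], which makes the peak the natural benchmark. Cohen, Gribelyuk, Nelson and Stemmer [5] meet this benchmark in polylogarithmic space, even on adaptive streams. Their values are nonnegative.

Lin *et al.* [11] combine insertions with resets and other contractions. They observe that a contraction cannot increase the error of a counter that was started late, a fact we also use. Their space bounds depend on the fraction of the inserted weight that survives. They also prove a near-linear lower bound for turnstile streams with resets, under a promise that does not restrict the peak weight.

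The closest model to ours is that of Zhao, Wu and Yang [14], who mix signed additions with overwrites. Their basic summary with $k$ entries has total squared error at most $2W^2/k$, where $W$ is the sum of the magnitudes of *all updates*. At fixed peak weight, $W$ can grow linearly with $m$. For error relative to the peak in this model, we know of no published subpolynomial upper bound or superpolylogarithmic lower bound.

**Other models.** With plain additions only, one counter gives the sum, and linear sketches give $L_1$ samples in polylogarithmic space [1, 9]. Kallaugher and Price [10] showed that, for some other turnstile problems, bounds on the stream length or on intermediate values allow algorithms to beat linear sketches.

### 1.2 Our Results

In the model above we prove matching bounds.

- **Nested SH.** (Section 2) For any power of two $\tau\le M$, we maintain unbiased, uncorrelated estimates $\hat v_i$ with variance $O(\tau|v_i|)+m^{-\omega(1)}$. With high probability, the space is $(M/\tau)\kappa^{1+o(1)}$ bits throughout. Hence $\varepsilon^{-2}\kappa^{1+o(1)}$ bits suffice to estimate any fixed subset sum to within $\varepsilon M$ with probability $2/3$.
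- **A lower bound for all one-pass algorithms.** (Section 3) For fixed $\varepsilon<1/2$, $U=m^3$ and a suitable $M\le m$, estimating just the total to within $\varepsilon M$ requires $\kappa^{1-o(1)}$ bits. So does sampling a key when only one key is nonzero and it holds almost the whole peak weight.

The algorithm applies the random precisions of Andoni, Krauthgamer and Onak [1] recursively in time. It removes bias by a randomized telescoping sum, as in Rhee and Glynn [13]. The lower bound uses the Hellinger tools of Bar-Yossef *et al.* [2], and charges for information retained over time in the spirit of [3]. Its main new ingredient is a recursion in which forgotten updates of one sign force the algorithm to forget larger updates of the opposite sign.

## 2. NESTED SH WITH SIGNED VALUES

We first build a *tracker*, which estimates every value to within a given $\eta\le M$. Let $K$ be the least power of two above $\exp(2\sqrt{\ln m\ln\ln m})$, and set
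$$\Lambda=\lceil100\ln K\rceil,\qquad g=\lceil\Lambda(1+\ln K)\rceil,\qquad D=\left\lceil\sqrt{2\ln m/\ln g}\,\right\rceil .$$
Both $\Lambda^2$ and $g$ are $\Theta(\ln m\ln\ln m)$. Therefore $g^D=\kappa^{1+o(1)}$, and $g^D\le K$ for large $m$.

Arrange time as a tree of *blocks*. A block at depth $d<D$ is divided into $g^{D-d}$ consecutive children. The leaves are single steps, and there are $g^{D(D+1)/2}\ge m$ of them. Unused steps are empty.

Each key has a scale $\rho_I$ in each block $I$. At the root, $\rho=\eta/\Lambda^2$. For a child $J$ of $I$,
$$\rho_J=u_J\rho_I/\Lambda,\qquad u_J\text{ uniform on }\{1/K,2/K,\dots,1\}.$$
We obtain $u_J$ by hashing the key. Each block has its own independent hash function, which is stored only while the block is open. All hash functions are $w$-wise independent, where $w=\lceil\ln^2m\rceil$.

Algorithm 1 stores a counter $c_i$ for each cached key, with the depth $d_i$ of the block that holds it. When that block ends, the key is either handed to the parent block or ejected.

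**Algorithm 1** Tracker

```
procedure UPDATE(i, φ)
    if i is not cached then cache i with c_i ← 0, d_i ← D
    c_i ← φ(c_i)
    for each non-root block J ending now, deepest first do TEST(J)

procedure TEST(J)
    for each cached i with d_i = depth(J) do
        if |c_i| > Λ·ρ_J(i) then d_i ← d_i − 1
        else eject i

procedure QUERY                        ▷ works on a copy of the cache
    for each open non-root block J, deepest first do TEST(J)
    report c_i for cached keys and 0 for all others
```

A query behaves as if all remaining steps were empty. It therefore suffices to analyze accuracy at the end of the root block.

### 2.1 Accuracy

Fix a key. Let $x_I$ be the result of applying its updates in $I$ to the initial value $0$. Every update satisfies $|\varphi(a)-\varphi(b)|\le|a-b|$. Hence $x_I$ differs from the true value at the end of $I$ by at most the absolute true value at the start of $I$. Summing over keys, for any time interval $I$,
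$$\sum_i|x_I(i)|\le2M.\tag{1}$$
In particular, no counter exceeds $2M$ in magnitude.

Let $y_I$ be the counter just before $I$ is tested, supposing that the key was not cached when $I$ began. An absent counter is read as $0$, and at the root $y_I$ is the reported value. The key *passes* $J$ if $|y_J|>\Lambda\rho_J$. At a leaf, $y_I=x_I$. If $I$ has children $J_1,\dots,J_B$, let $J_{j^*}$ be the first one passed. Then $y_I$ results from applying the remaining updates of $I$ to $y_{J_{j^*}}$. If no child is passed, then $y_I=0$ and we put $j^*=B+1$.

Define
$$\mathrm{miss}_I=\sum_{j<j^*}|x_{J_j}|,\qquad \mathrm{err}_I=\mathrm{miss}_I+\mathrm{err}_{J_{j^*}}.$$
Both are zero at leaves, and the last term is omitted if $j^*=B+1$. Updates do not increase distances, so induction gives $|y_I-x_I|\le \mathrm{err}_I$.

**THEOREM 2.1.** *For every block $I$ and every $z>0$,*
$$\Pr[\mathrm{err}_I\ge z\rho_I\mid\rho_I]\le9Ke^{-z/4}.\tag{2}$$
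*In particular, a reported value is within $\eta$ of the truth with probability $1-m^{-\omega(1)}$.*

PROOF. We show, from the leaves upward, that $\mathsf E[\exp(\mathrm{err}_I/4\rho_I)\mid\rho_I]\le9K$. This implies (2) by Markov's inequality, and it is trivial at a leaf.

Fix $\rho_I=\rho$, which makes the children independent. Let $\pi_j$ be the probability of passing $J=J_j$, and let $\xi_j=|x_J|/\rho$. Note that $9Ke^{-\Lambda/4}\le1/2$. We claim that
$$(1-\pi_j)\,e^{\xi_j/4}\le e^{1/K}.\tag{3}$$

- Suppose $\xi_j\le2$. With probability at least $\xi_j/2-1/K$ we have $u_J\le\xi_j/2$, that is, $|x_J|\ge2\Lambda\rho_J$. Given such a $u_J$, (2) shows that $\mathrm{err}_J<\Lambda\rho_J$ with probability at least $1/2$, and then the key passes. So $\pi_j\ge\xi_j/4-1/K$.
- Suppose $\xi_j>2$. Failure implies $|y_J|\le\rho$, and so $\mathrm{err}_J\ge\xi_j\rho/2\ge\xi_j\Lambda\rho_J/2$. By (2), $1-\pi_j\le(9Ke^{-\Lambda/4})^{\xi_j/2}\le e^{-\xi_j/4}$.

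This proves (3). Since $\rho_J\le\rho/\Lambda$, Jensen's inequality gives $\mathsf E\exp(\mathrm{err}_J/4\rho)\le(9K)^{1/\Lambda}\le2$. Summing over the values of $j^*$, and using $B\le K$,
$$\mathsf E\exp(\mathrm{err}_I/4\rho)\le2\sum_{j=1}^{B}\prod_{l<j}(1-\pi_l)e^{\xi_l/4}+\prod_{l\le B}(1-\pi_l)e^{\xi_l/4}\le e(2B+1)\le9K.$$
For the last assertion, take $z=\Lambda^2$ at the root. □

### 2.2 Cache occupancy

**LEMMA 2.2.** *At any time, the expected number of cached keys is at most $(M/\eta)\kappa^{1+o(1)}$.*

PROOF. Let $J$ have depth $d\ge1$, and let $X_J=\sum_{J'}|x_{J'}|$, summed over its children. Condition on $\rho_J$. If the key passes $J$, then one of three events occurs.

- $|x_J|>\Lambda\rho_J/2$. The indicator of this event is at most $2|x_J|/(\Lambda\rho_J)$.
- $\mathrm{miss}_J>\Lambda\rho_J/4$. This requires $X_J>\Lambda\rho_J/4$, and by (2) it has probability at most $9Ke^{-\Lambda/16}\le1/(2K)$. Its probability is therefore at most $2X_J/(K\Lambda\rho_J)$.
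- Some child has $\mathrm{err}_{J'}>\Lambda\rho_J/4\ge\Lambda^2\rho_{J'}/4$. This has probability at most $9K^2e^{-\Lambda^2/16}=m^{-\omega(1)}$.

Since $\mathsf E[\Lambda/u_J]\le g$, we have $\mathsf E[1/\rho_J]\le g^d\Lambda^2/\eta$. By (1), the expected number of keys that pass $J$ is at most $8\Lambda g^dM/\eta+m^{-\omega(1)}$.

Between updates, every cached key has passed a child of an open block. The open block at depth $d$ has $g^{D-d}$ children, each at depth $d+1$. Summing over $d<D$ gives $8D\Lambda g^{D+1}M/\eta+m^{-\omega(1)}$. □

### 2.3 Unbiased estimates and their variance

Let $\tau=2^A\le M$. For $1\le a\le A$, tracker $a$ uses $\eta=2^{a-1}$. For a fixed key, let $z_a$ be its reported value if that exceeds $2^a$ in magnitude, and $0$ otherwise. Tracker $0$ stores nonzero values exactly, so $z_0=v$. Put $z_{A+1}=0$.

For $0\le a\le A$, a further independent hash function gives each key a bit $b_a$ with mean $2^a/\tau$. Put $b_{-1}=0$. The estimate is
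$$\hat v=\sum_{a=0}^{A}\frac{\tau}{2^a}\,b_a\,(z_a-z_{a+1}).$$
Trackers treat keys separately, so $z_a$ is defined for every key. To compute $\hat v$, however, we feed a key to tracker $a$ only if $b_a=1$ or $b_{a-1}=1$.

**THEOREM 2.3.** *At any time, $\mathsf E[\hat v_i]=v_i$, $\mathsf{Cov}[\hat v_i,\hat v_j]=0$ for $i\ne j$, and*
$$\mathsf{Var}[\hat v_i]\le O(\tau|v_i|)+m^{-\omega(1)}.$$
*With probability $1-m^{-\omega(1)}$, the space never exceeds $(M/\tau)\kappa^{1+o(1)}$ bits.*

PROOF. Fix the hash functions of the trackers. The expectation over the bits $b_a$ telescopes to $z_0=v$, and the estimates of two keys are independent. This gives the first two claims, and also
$$\mathsf{Var}[\hat v]\le\sum_{a<A}\tau2^{-a}\,\mathsf E(z_a-z_{a+1})^2 .$$
When tracker $a$ is accurate, $|z_a-v|\le\min\{|v|,2^{a+1}\}$. Moreover, $\sum_a2^{-a}\min\{|v|,2^{a+2}\}^2=O(|v|)$. Inaccurate outcomes contribute $m^{-\omega(1)}$, by Theorem 2.1 and $|z_a|\le2M$.

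A key is fed to tracker $a$ with probability at most $2^{a+1}/\tau$, and at most $M$ keys are nonzero. By Lemma 2.2, the number $N$ of keys stored at a given time has mean at most $\mu=(M/\tau)\kappa^{1+o(1)}$. For $k=\lceil2\mu\rceil+w$, the $w$-wise independence of keys gives
$$\Pr[N\ge k]\le\mathsf E\tbinom Nw\big/\tbinom kw\le\big(\mu/(k-w)\big)^w\le2^{-w}.$$
Take a union bound over time. Each stored key, and the set of live hash functions, takes polylogarithmic space. □

Choose $\tau=\Theta(\max\{1,\varepsilon^2M\})$ with a small enough constant, noting that $\tau=1$ is exact. By Chebyshev's inequality, any fixed subset sum is estimated to within $\varepsilon M$ with probability $3/4$. Aborting on overflow gives worst-case space $\varepsilon^{-2}\kappa^{1+o(1)}$ and success probability at least $2/3$.

## 3. A MATCHING LOWER BOUND

**THEOREM 3.1.** *Fix $0<\varepsilon<1/2$. For every large $m$ there is $M\le m$ with the following property. Consider streams of at most $m$ unit increments, unit decrements and resets, on $U=m^3$ keys, with peak weight at most $M$. Any randomized one-pass algorithm that estimates the final $\sum_iv_i$ to within $\varepsilon M$ with probability $2/3$ uses at least $\kappa^{1-o(1)}$ bits in the worst case.*

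*This holds under the promise that the final vector either is zero or has a single nonzero entry, of value $(1-o(1))M$. In the latter case, naming that key with probability $2/3$ requires as much space.*

The idea is as follows. Suppose we can already give a key $-\delta'$ so that the algorithm usually forgets it. By repeating this we quietly lower many *decoy* keys to $-\delta$. We then return each decoy to zero, either by adding $\delta$ or by a reset. The algorithm cannot remember which choice was made for so many decoys. So it must usually forget an update $+\delta$, unless it is almost certain that the key is not a decoy.

Certainty costs one roughly logarithmic factor, and not knowing the ratio $\delta/\delta'$ costs another. We then repeat with the signs exchanged. The two factors correspond to $\Lambda$ and $1+\ln K$ in Section 2.

### 3.1 The hard streams

For a large integer $L$, set
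$$T=8L2^L,\quad Q=\{4L2^a:0\le a<L\},\quad n=T^{2L},\quad H=L^2n,$$
$$\gamma=L^2/128,\quad B_\ell=\lceil4e^{3L}\gamma^\ell\rceil,\quad\sigma_\ell=(-1)^{L-\ell},\quad R=100H(L+1)\prod_{\ell=1}^LTB_\ell .$$
Then $\ln(8nR)=L^2\ln L+O(L^2)$. Take the largest $L$ with $8nR\le m$. It follows that $\ln m\sim L^2\ln L$ and $\ln\ln m\sim2\ln L$, so
$$\gamma^L/L^2=\exp\big((2+o(1))L\ln L\big)=\kappa^{1+o(1)}.\tag{4}$$
Let $M=H+T^L+2n(L+1)=(1+o(1))H$. Let $\delta_\ell$ be a product of $\ell$ independent uniform elements of $Q$. Thus $\delta_0=1$ and $\delta_\ell\le T^L$ for $\ell\le L$.

For a *payload* $x\in\mathbb Z_{\ge0}^U$ we define a random stream $G_\ell(x)$, whose intended effect is to add $\sigma_\ell x$. Adding $\Delta$ means issuing $|\Delta|$ unit updates. Within each batch of updates, keys appear in increasing order.

The stream $G_0(x)$ has one *round*. Each key independently becomes a decoy of *amount* $1$ with probability $n/U$. In a first batch, each decoy receives $\sigma_0$ or nothing, according to a fair coin, and every other key $i$ receives $\sigma_0x_i$. A second batch resets all decoys.

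For $\ell\ge1$, each key with $x_i>0$ independently chooses a uniform *delivery round* in $[B_\ell]$. Then $G_\ell(x)$ runs $B_\ell$ rounds of the following form, with fresh randomness in each.

1. **Types.** Each key independently receives at most one type. For $q\in Q$, type $(\delta',q)$ has amount $\delta'q$ and probability
$$\frac nU\cdot\frac{\Pr[\delta_{\ell-1}=\delta']}{L\,\delta'q}.$$
Type *idle* has amount $0$ and probability $n/U$. The keys with a type are the decoys of the round.
2. **Loading.** Each decoy of type $(\delta',q)$ chooses a uniform $q$-subset of $[T]$. Its coordinate in $x^t$ is $\delta'$ for $t$ in that subset. All other coordinates of $x^1,\dots,x^T$ are zero. Issue $G_{\ell-1}(x^1),\dots,G_{\ell-1}(x^T)$, each with fresh randomness.
3. **Closing.** This is a single batch. A decoy of amount $\delta$ either receives $\sigma_\ell\delta$ or is reset, according to a fair coin. A non-decoy $i$ receives $\sigma_\ell x_i$ if this is its delivery round.

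The *null stream* consists of $100H$ independent copies of $G_L(0)$. For the *planted stream*, draw a uniform key $i^*$ and a value $\delta$ of $\delta_L$. Replace a uniform set of $\lceil H/\delta\rceil$ of the copies by $G_L(\delta\mathbf 1_{i^*})$, where $\mathbf 1_i$ is a unit vector.

**LEMMA 3.2.** *With probability $1-o(1)$, either stream has length at most $m$ and peak weight at most $M$, and ends with all values zero except that $v_{i^*}\ge H$ in the planted stream.*

PROOF. There are at most $R$ rounds over all levels. In each, a key is a decoy with probability at most $2n/U$, independently of other rounds and of $i^*$. So, except with probability $(4n^2R^2+2nR)/U=o(1)$, no key is a decoy twice and $i^*$ is never one.

In a round, both the total amount and the number of idle decoys are sums of independent terms in $[0,T^L]$ with mean at most $n$. By the Chernoff bound, all these sums are at most $2n$, except with probability $2R\exp(-T^L/3)=o(1)$.

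Assume these events. Then every payload is delivered. At a level $\ell\ge1$, loading takes a decoy of amount $\delta$ monotonically to $-\sigma_\ell\delta$, and either way of closing returns it to zero. Decoys at level $0$ are reset. The key $i^*$ rises monotonically to a value in $[H,H+T^L]$. At most one round per level is in progress at any time, so the peak weight is at most $M$. The decoys of one round receive at most $6n$ updates, so the length is at most $6nR+2H\le m$. □

### 3.2 What a small memory forgets

We use the squared Hellinger distance $h^2(\mu,\nu)=\frac12\sum_s(\sqrt{\mu(s)}-\sqrt{\nu(s)})^2\in[0,1]$. It is jointly convex, it does not increase under a common map, and $h$ is a metric.

If a fair bit $C$ selects whether $F$ has law $\mu$ or $\nu$, then the mutual information in bits satisfies $I(C;F)\ge h^2(\mu,\nu)$ [2, Lemma 6.2]. For independent bits $C_i$, we also have $\sum_iI(C_i;F)\le I((C_i)_i;F)$.

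The next lemma says that modifying a few random steps of a Markov chain rarely makes its path much less likely. We prove it in Section 3.4.

**LEMMA 3.3.** *Let $P_t,P'_t$, for $t\in[T]$, be Markov kernels on a finite set, where $T$ is any positive integer. Fix a start $s_0$. Let $\mathsf E_0$ refer to the chain that always uses $P_t$. Let $\mathsf E_q$ refer to the chain that uses $P'_t$ instead at a uniform set of $q$ steps. Put $d_t=h^2(P_t(s_{t-1},\cdot),P'_t(s_{t-1},\cdot))$.*

*There is a function $V\ge0$ of the path, with $\mathsf E_0V\le16\sum_t\mathsf E_0d_t$, such that for all $0\le q,\theta\le T/4$ and every $[0,1]$-valued function $\psi$ of the path,*
$$\mathsf E_0\psi\le e^{2q(1+\theta)/T}\,\mathsf E_q\psi+\Pr\nolimits_0[V>\theta].$$

Fix a deterministic automaton with at most $2^S$ states that reads updates. Write $sG$ for the law of its state after it reads $G$ from state $s$. Its sensitivity per unit of payload is
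$$\Phi_\ell=\sup_{s,x}\ \frac1U\sum_{i:\,x_i=0}\mathsf E_{\delta_\ell}\left[\frac{h^2\big(sG_\ell(x),\ sG_\ell(x+\delta_\ell\mathbf 1_i)\big)}{\delta_\ell}\right].$$

**THEOREM 3.4.** *For $0\le\ell\le L$, $\ \Phi_\ell\le S/(n\gamma^\ell)$.*

PROOF. Fix $s$ and $x$. Sums over $i$ range over keys with $x_i=0$.

For $\ell=0$, let $Y$ be the set of decoys and $F$ the state after the first batch. Given $Y\setminus\{i\}$, let $\psi_i$ be the squared distance between the laws of $F$ when $i$ receives $\sigma_0$ and when it receives nothing. Given $Y$, the streams $G_0(x)$ and $G_0(x+\mathbf 1_i)$ have the same law if $i\in Y$. Otherwise their final states are at squared distance at most $\psi_i$. By convexity, the term for $i$ in $\Phi_0$ is at most $\mathsf E\psi_i$. The coins are independent given $Y$, so
$$S\ge I(\text{coins};F\mid Y)\ge\mathsf E\sum_{i\in Y}\psi_i=\frac nU\sum_i\mathsf E\psi_i .$$
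Hence $\Phi_0\le S/n$.

Now let $\ell\ge1$. By convexity, we may fix the delivery rounds of the keys in the support of $x$. Probabilities below refer to a run on $G_\ell(x)$, and $F$ is its final state. We write $\mathsf E[X;O]$ for the expectation of $X$ times the indicator of $O$.

*Closing choices are forgotten.* Consider round $j$ and key $i$. Fix the state just before closing and the types of the other keys in this round. Let $\mu_\delta$ be the law of $F$ if $i$ receives $\sigma_\ell\delta$ in this closing, and $\mu_{\rm reset}$ its law if $i$ is reset. Put
$$\psi_\delta=h^2(\mu_\delta,\mu_{\rm reset}).$$
For given $j,i,\delta$, this is a function of that state and those types alone. The type of $i$ does not enter its definition.

For a type $y$ with probability $p_y$ and amount $\delta$, let
$$A_y^{j,i}=\mathsf E[\psi_\delta\mid i\text{ has type }y\text{ in round }j].$$
Let $C_j$ be the closing coins of round $j$, and let $\mathcal H_j$ be all random choices preceding them. The chain rule and the two information inequalities give
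$$S\ge\sum_jI(C_j;F\mid\mathcal H_j)\ge\sum_{j,i,y}p_yA_y^{j,i}.\tag{5}$$

*A delivery resembles a closing choice.* Let $O$ be the event that $i$ is not a decoy in round $j$. A delivery to $i$ in that round has no effect outside $O$. On $O$, it replaces $\mu_0$ by $\mu_\delta$. By convexity and the triangle inequality,
$$h^2\big(sG_\ell(x),sG_\ell(x+\delta\mathbf 1_i)\big)\le\frac2{B_\ell}\sum_j\mathsf E[\psi_0+\psi_\delta;O].\tag{6}$$
Being idle has no effect before closing, so $\mathsf E[\psi_0;O]\le\mathsf E[\psi_0\mid O]=A_{\rm idle}^{j,i}$.

*A non-decoy resembles a loaded decoy.* Fix $\delta'$. Condition on the earlier rounds, and on the types and subsets of the other keys in round $j$. These choices are independent of the type of $i$. They determine the payloads $x^t$ used on $O$, which have $x^t_i=0$.

On $O$, loading is the chain with kernels $s'\mapsto s'G_{\ell-1}(x^t)$. If $i$ has type $(\delta',q)$, a uniform set of $q$ of these kernels changes to $s'\mapsto s'G_{\ell-1}(x^t+\delta'\mathbf 1_i)$. Apply Lemma 3.3 with $\theta_q=LT/q$, noting that $q,\theta_q\le T/4$ for $q\in Q$. After removing the conditioning we obtain
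$$\mathsf E[\psi_{\delta'q};O]\le e^{3L}A_{(\delta',q)}^{j,i}+\Pr[V>\theta_q,\ O].\tag{7}$$
The same $V$ serves every $q$. The thresholds $\theta_q$ form a geometric sequence of ratio $2$, so those below $V$ sum to at most $2V$. Therefore
$$\frac1L\sum_{q\in Q}\frac{\Pr[V>\theta_q,\ O]}q\le\frac{2\,\mathsf E[V;O]}{L^2T}\le\frac{32}{L^2}\cdot\frac1T\sum_t\mathsf E[d_t;O].\tag{8}$$
Here $d_t=h^2(s'G_{\ell-1}(x^t),s'G_{\ell-1}(x^t+\delta'\mathbf 1_i))$, where $s'$ and $x^t$ are the actual state and payload at step $t$ of loading. These two variables are common to all $i$, and $O$ implies $x_i^t=0$. So, for each $j$ and $t$,
$$\frac1U\sum_i\sum_{\delta'}\frac{\Pr[\delta_{\ell-1}=\delta']}{\delta'}\,\mathsf E[d_t;O]\le\Phi_{\ell-1}.\tag{9}$$

Divide (6) by $\delta=\delta'q$, average over $\delta'$ and $q$, and apply $\frac1U\sum_i$. After substituting (7), the coefficient of each $A_y^{j,i}$ is at most $2e^{3L}p_y/(nB_\ell)$. Thus (5), (8) and (9) give
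$$\Phi_\ell\le\frac{2e^{3L}S}{nB_\ell}+\frac{64}{L^2}\Phi_{\ell-1}\le\frac S{2n\gamma^\ell}+\frac{\Phi_{\ell-1}}{2\gamma}.$$
The theorem follows by induction. □

### 3.3 Hiding a heavy key

PROOF OF THEOREM 3.1. Fix all random bits of the algorithm. Add a clock to its memory, and an absorbing state for runs that exceed its space or length bound. This gives an automaton for which $S$ is the algorithm's space plus $O(\log m)$.

Fix $i^*$ and $\delta$. Apply Lemma 3.3 to the $100H$ copies of $G_L$, with $q=\lceil H/\delta\rceil$ and $\theta=H/q$. The exponential factor is at most $e^{0.04}<1.05$. Taking $\psi$ to be an indicator, we see that the final states of the null and planted streams have total variation distance at most
$$0.05+\Pr\nolimits_0[V>\theta]\le0.05+\frac{16q}H\sum_t\mathsf E_0d_t\le0.05+\frac{32}\delta\sum_t\mathsf E_0d_t .$$
The null chain does not depend on $i^*$ or $\delta$. Averaging over them and using Theorem 3.4 bounds the distance by
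$$0.05+3200H\Phi_L\le0.05+3200L^2S/\gamma^L.\tag{10}$$
This holds for every choice of the random bits.

By Lemma 3.2, comparing a correct estimate with $M/2$ distinguishes the two streams. So (10) is at least $1/3-o(1)$. Similarly, an algorithm that names the heavy key outputs $i^*$ with probability at least $2/3-o(1)$ on the planted stream, but at most $1/U$ on the null stream. In both cases $S=\Omega(\gamma^L/L^2)$, and (4) completes the proof. □

### 3.4 Analysis of randomly placed steps

PROOF OF LEMMA 3.3. On a path with positive probability under the unmodified chain, let
$$r_t=\frac{P'_t(s_{t-1},s_t)}{P_t(s_{t-1},s_t)},\qquad\xi_t=\sqrt{r_t}-1 .$$
Given the past, $\xi_t$ has mean $-d_t$ and second moment at most $2d_t$. So $N=\sum_t(\xi_t+d_t)$ is a sum of martingale differences, and $\mathsf E_0N^2\le2\sum_t\mathsf E_0d_t$. Define
$$V=N^2+2\sum_td_t+6\sum_t\xi_t^2 .$$
Then $\mathsf E_0V\le16\sum_t\mathsf E_0d_t$.

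Fix a path with $V\le\theta$. Call step $t$ *bad* if $\xi_t<-1/2$, and *good* otherwise. The number $b$ of bad steps satisfies $b\le4\sum_t\xi_t^2\le T/4$. At a good step, $\ln r_t\ge2\xi_t-2\xi_t^2$. At a bad step, the right side of this inequality is negative. Using $2N\ge-1-N^2$, we get
$$\sum_{t\text{ good}}\ln r_t\ge2N-2\sum_td_t-2\sum_t\xi_t^2\ge-(1+V-b).$$

The likelihood ratio of the path, modified chain against unmodified, is the average of $\prod_{t\in J}r_t$ over $q$-subsets $J$. A uniform $J$ avoids the bad steps with probability at least
$$\left(1-\frac{4b}{3T}\right)^q\ge e^{-2qb/T}.$$
Given that it does, it is uniform among the $q$-subsets of the $T-b\ge T/2$ good steps. By Jensen's inequality, the product then has mean at least $e^{-2q(1+V-b)/T}$.

The likelihood ratio is therefore at least $e^{-2q(1+\theta)/T}$ on every path with $V\le\theta$. Sum over these paths, and use $\psi\le1$ on the others. □

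## 4. CONCLUDING REMARKS

The floor at zero in [4] is essential to its space guarantee. With the floor, decrements and resets cost nothing in expected cache size. Without it, every one-pass algorithm needs $\kappa^{1-o(1)}$ bits in the worst case, and nested SH matches this bound.

These results are asymptotic, and we make no claim that the parameters of Section 2 are practical. Our upper bound assumes a stream fixed in advance, and we leave open whether the adaptive robustness of [5] is available at the same cost. Our lower bound is for a single pass, and it would be interesting to know how much a second pass saves.
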